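\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Tauberian theorem for networks with integrable activation functions\\ studied via invariant subspaces of \(L_p(\R^n)\)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small Let \(1<p<\infty\) and \(f\in L_1(\R^n)\cap L_p(\R^n)\). We prove in every dimension that the networks \(\sum_i\lambda_if(\alpha_ix-\theta_i)\), with scalar weights \(\alpha_i\neq0\), are dense in \(L_p(\R^n)\) if and only if the largest cone on which \(\widehat f\) vanishes is a set of uniqueness for the dual space. For translations alone and \(1<p<2\), Lev and Olevskii showed that no criterion in terms of the zeros of \(\widehat f\) exists. More generally, we let the weights run through a connected Lie group of matrices. For \(1<p<2\), the zeros of \(\widehat f\) decide density for all \(f\in L_1\cap L_p\) exactly when this group fixes no nonzero vector. We also show that every closed cone in \(\R^n\) is a set of weak spectral synthesis for \(L_1(\R^n)\).\\
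\noindent{\em Key Words:} Neural networks, universal approximation, Wiener's closure of translates problem, invariant subspaces, sets of uniqueness, spectral synthesis.\\
{\em MSC2020 Math Subject Classifications:} Primary: 41A30, 43A45; Secondary: 42A65, 46E30, 68T07.}
\end{abstract}

\section{Introduction and main results}

This paper asks whether the zeros of the Fourier transform of an activation function determine if its networks are dense in \(L_p(\R^n)\). The answer depends on the set of weights that the networks may use, and we find it for every connected Lie group of weights.

Universal approximation has been tied to Tauberian theory since the work of Cybenko \cite{cybenko}. By Wiener's theorems \cite{wiener}, the translates of \(f\) span a dense subspace of \(L_1\) precisely when \(\widehat f\) vanishes nowhere, and of \(L_2\) precisely when \(\widehat f\neq0\) almost everywhere. Wiener expected a description by the zeros of \(\widehat f\) for \(1<p<2\) as well. There is a natural candidate. Throughout, \(q\) is the conjugate exponent of \(p\). A closed set \(Z\subseteq\R^n\) is a \emph{set of \(q\)-uniqueness} if
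\[
g\in L_q(\R^n),\quad \supp\widehat g\subseteq Z\qquad\Longrightarrow\qquad g=0,
\]
where \(\widehat g\) is understood as a distribution. If \(f\in L_1\cap L_p\) and the zeros of \(\widehat f\) form a set of \(q\)-uniqueness, then the translates of \(f\) span a dense subspace of \(L_p\). The converse holds under smoothness assumptions on \(\widehat f\); see \cite{beurling,pollard,herz,newman}. In general, however, Wiener's expectation is wrong. For each \(1<p<2\), Lev and Olevskii \cite{LO} found two integrable functions whose Fourier transforms have the same zeros, although the translates of only one of them span a dense subspace of \(L_p(\R)\).

A network has weights as well as biases, so it can dilate its activation function. On the line this removes every condition: the translates and dilates of any nonzero \(f\in L_p(\R)\), \(1<p<\infty\), span a dense subspace. Probst and Schneider \cite{PS} proved this for \(p=2\) and pointed out that the general case follows from work of Aleksandrov \cite{aleksandrov}. If \(f\) is a function of \(n\geq2\) variables, as in wavelet and kernel networks, then \(\widehat f\) can vanish on whole lines through the origin and a condition is needed again. Park and Sandberg \cite{park} found it for \(p=1\) and \(p=2\). Our first result shows that Wiener's expectation is correct for these networks, in all dimensions and with no smoothness assumption.

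\begin{thm}[{\bf Neural network approximation in \(L_p(\R^n)\)}]\label{thm:NN}
Let \(n\geq1\), \(1<p<\infty\), and let \(f\in L_1(\R^n)\cap L_p(\R^n)\) be real-valued. The networks
\begin{equation}\label{eq:net}
\sum_{i=1}^N\lambda_if(\alpha_ix-\theta_i),\qquad N\in\N,\ \lambda_i\in\R,\ \theta_i\in\R^n,\ \alpha_i\in\R\setminus\{0\},
\end{equation}
are dense in the real space \(L_p(\R^n)\) if and only if
\[
\Gamma(f):=\{\xi\in\R^n:\ \widehat f(\alpha\xi)=0\text{ for all }\alpha\neq0\}
\]
is a set of \(q\)-uniqueness.
\end{thm}

This is a special case of a theorem on invariant subspaces. From now on all function spaces are complex. Let \(H\) be a connected Lie subgroup of \(\GL(\R,n)\), not necessarily closed, and let \(\F\subseteq L_1(\R^n)\cap L_p(\R^n)\). We write \(U_p(H,\F)\) for the smallest closed subspace of \(L_p(\R^n)\) that contains \(\F\) and is invariant under all substitutions \(x\mapsto Mx-\theta\) with \(M\in H\) and \(\theta\in\R^n\). Its zero set is
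\[
Z(H,\F):=\{\xi\in\R^n:\ \widehat f(M^T\xi)=0\text{ for all }f\in\F,\ M\in H\}.
\]
We say that \(H\) \emph{fixes} \(x\) if \(Mx=x\) for every \(M\in H\).

\begin{thm}[{\bf Invariant subspaces in \(L_p(\R^n)\)}]\label{thm:main}
Let \(H\) be a connected Lie subgroup of \(\GL(\R,n)\).
\begin{enumerate}[(i)]
\item Suppose that \(H\) fixes no nonzero vector. Let \(1<p<\infty\) and \(\F\subseteq L_1(\R^n)\cap L_p(\R^n)\). Then \(U_p(H,\F)=L_p(\R^n)\) if and only if \(Z(H,\F)\) is a set of \(q\)-uniqueness.
\item Suppose that \(H\) fixes a nonzero vector, and let \(1<p<2\). Then there are real functions \(f_1,f_2\in L_1(\R^n)\cap C_0(\R^n)\) such that \(\widehat{f_1}\) and \(\widehat{f_2}\) have the same zeros, but
\[
U_p(H,\{f_1\})=L_p(\R^n)\neq U_p(H,\{f_2\}).
\]
\end{enumerate}
\end{thm}

The new assertion is the necessity of the condition in (i) for \(1<p<2\). Part (ii) is a short consequence of \cite{LO} and shows that the hypothesis on \(H\) is the right one. A single one-parameter group \(\{e^{sX}\}\) satisfies this hypothesis exactly when \(\det X\neq0\). Thus (i) covers anisotropic dilations, and it also covers groups without any expanding element, such as \(\mathrm{SO}(n)\) for \(n\geq2\) or the hyperbolic rotations of the plane. The subspaces in Theorem \ref{thm:main} lie between the translation-invariant ones and the fully affine-invariant ones, which in \(L_2(\R^n)\) are trivial by \cite[Thm.~2]{PS}.

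For scalar dilations our method also gives a result in \(L_1\). Let \(A\) be the algebra of Fourier transforms of integrable functions, with \(\norm{\widehat f}_A=\norm f_1\). For a closed set \(Z\), let \(I(Z)\) be the ideal of all \(u\in A\) that vanish on \(Z\), and let \(J(Z)\) be the closure of \(C_c^\infty(\R^n\setminus Z)\) in \(A\). Following Warner \cite{warner}, \(Z\) is a set of \emph{weak spectral synthesis} if there is a \(k\) such that \(u^k\in J(Z)\) for all \(u\in I(Z)\). Malliavin's construction \cite{malliavin} yields closed sets without this property. No cone is among them.

\begin{thm}[{\bf Weak spectral synthesis for cones}]\label{thm:cones}
Let \(\Gamma\subseteq\R^n\) be closed, with \(\alpha\Gamma=\Gamma\) for all \(\alpha>0\), and let \(k>3n/2\) be an integer. Then \(u_1\cdots u_k\in J(\Gamma)\) for all \(u_1,\dots,u_k\in I(\Gamma)\).
\end{thm}

No regularity of \(\Gamma\) is assumed. The number of factors has to grow linearly with \(n\) (Remark \ref{rem:light}), but we do not claim that the constant \(3/2\) is optimal.

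The outline of our proofs is classical. If \(e^{itu}\) grows polynomially in \(t\), then a power of \(u\) annihilates the distributions carried by the zeros of \(u\). This idea belongs to the Beurling--Pollard method and the smooth functional calculus; see \cite{pollard,herz,newman,dixmier}. Usually the growth bound comes from H\"older continuity of \(u\), which is not available here, even after averaging over dilations. What we use instead is that a dilation average of \(\widehat f\) has the form
\[
\xi\longmapsto\int_{\R^n}f(x)\,\psi(x\cdot\xi)\,dx .
\]
This is a shallow ridge network in the frequency variable, with integrable output weights. The key fact (Lemma \ref{lem:ridge}) is that a product of many ridge functions has only polynomially large norm, because at most \(n\) of their directions can be independent. For general \(H\) we combine this with a random covering of the set where the average is irregular.

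Some further work should be mentioned. Affine systems whose generator has nonzero integral are treated in \cite{bui}, and \(L_p\) versions of Wiener's theorem for the Euclidean motion group in \cite{rawat}. Weak synthesis was studied for spheres in \cite{varopoulos} and for single orbits of linear groups in \cite{kirsch}. The sets considered here are arbitrary closed unions of orbits.

\section{Invariant subspaces in \(L_p(\R^n)\)}

In this section we prove Theorems \ref{thm:main} and \ref{thm:cones}. Most of the work goes into a growth estimate for exponentials (Theorem \ref{thm:growth}). We begin with notation.

We use \(\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx\). Let \(A_p=\{\widehat f: f\in L_p(\R^n)\}\) with \(\norm{\widehat f}_{A_p}=\norm f_p\), so that \(A_1=A\). For \(1\leq p\leq2\) the space \(A_p\) embeds continuously into \(L_q\). For \(1\leq p<\infty\), test functions are dense in \(A_p\), and \(A_q\) is its dual under
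\[
\langle\widehat g,\widehat f\,\rangle=(2\pi)^n\int g(-x)f(x)\,dx .
\]
This pairing extends the action of distributions on test functions. Let \(B\) be the Banach algebra of Fourier transforms of finite complex measures, with the total variation norm. It contains \(A\) isometrically and acts on each \(A_p\) by multiplication, with \(\langle uS,h\rangle=\langle S,uh\rangle\). We denote the operator norm of \(u\in B\) on \(A_p\) by \(\norm u_{M_p}\). For \(1\leq p\leq2\) and \(\sigma:=2/q\), the Riesz--Thorin theorem and H\"older's inequality, together with Plancherel's theorem, give
\begin{equation}\label{eq:interp}
\norm u_{M_p}\leq\norm u_B^{1-\sigma}\norm u_\infty^\sigma,\qquad
\norm u_{A_p}\leq\norm u_A^{1-\sigma}\norm u_2^\sigma .
\end{equation}
If \(G\) is a function on \(\R^r\), \(1\leq r\leq n\), and \(\Lambda\geq1\), then the Cauchy--Schwarz inequality with the weight \((1+|x|/\Lambda)^n\) yields the Carlson--Beurling estimate
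\begin{equation}\label{eq:CB}
\norm G_{A(\R^r)}\leq C_n\Lambda^{r/2}\max_{|\nu|\leq n}\Lambda^{-|\nu|}\norm{\partial^\nu G}_2 .
\end{equation}
Finally, \(\norm{G\circ T}_B\leq\norm G_{A(\R^r)}\) for every linear map \(T\colon\R^n\to\R^r\), since \(G\circ T\) is the Fourier transform of an image measure.

We rely on the following two known theorems.

\begin{thm}[{\bf Van der Corput estimate}]\label{thm:vdc}
Let \(w\) be smooth and supported in the unit ball of \(\R^d\). Let \(\Phi\) be real and smooth, with \(|\partial^\nu\Phi|\geq1\) on \(\supp w\) for a multi-index \(\nu\) of length \(m\geq1\). Then for \(\lambda>0\)
\[
\Big|\int e^{i\lambda\Phi(s)}w(s)\,ds\Big|\leq C\lambda^{-1/m}\big(\norm w_\infty+\norm{\nabla w}_1\big),
\]
where \(C\) depends only on \(d\), \(m\) and a bound for the \(C^{m+1}\) norm of \(\Phi\).
\end{thm}
\begin{proof}
See \cite[Ch.~VIII, Prop.~5]{stein}.
\end{proof}

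Call \(F\in L_p(\R)\) \emph{cyclic} if its translates span a dense subspace of \(L_p(\R)\).

\begin{thm}[{\bf Lev--Olevskii}]\label{thm:LO}
For every \(1<p<2\) there are \(F_1,F_2\in L_1(\R)\cap C_0(\R)\) such that \(\widehat{F_1}\) and \(\widehat{F_2}\) have the same zeros, \(F_1\) is cyclic in \(L_p(\R)\), and \(F_2\) is not.
\end{thm}
\begin{proof}
See \cite{LO}.
\end{proof}Three lemmas prepare the growth estimate. The first is the functional calculus argument mentioned in the introduction, stated for a single vector \(h\).

\begin{lem}\label{lem:calculus}
Let \(1\leq p\leq2\) and \(K\geq0\). Let \(v\in A\) be real-valued, and let \(h\in A_p\) have compact support and satisfy
\[
\norm{e^{itv}h}_{A_p}\leq C(1+|t|)^K,\qquad t\in\R .
\]
If \(S\in A_q\) and \(v=0\) on \(\supp S\), then \(\langle S,v^kh\rangle=0\) for every integer \(k>K\).
\end{lem}
\begin{proof}
Choose \(F\in C_c^\infty(\R)\) with \(F(s)=s^k\) for \(|s|\leq1\). For \(0<\eta\leq1\), Fourier inversion gives
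\[
h_\eta:=\eta^kF(v/\eta)\,h=\frac{\eta^k}{2\pi}\int_\R\widehat F(t)\,e^{itv/\eta}h\,dt .
\]
The integral converges in \(A_p\), and \(\norm{h_\eta}_{A_p}\leq C'\eta^{k-K}\). The function \(v^kh-h_\eta\in A_p\) has compact support and vanishes on the open neighbourhood \(\{|v|<\eta\}\) of \(\supp S\). Its mollifications converge to it in \(A_p\) by dominated convergence, and eventually they are test functions supported away from \(\supp S\). Hence \(\langle S,v^kh\rangle=\langle S,h_\eta\rangle\), which tends to zero with \(\eta\).
\end{proof}

The second lemma bounds products of ridge functions. For \(\gamma\in C^n(\R)\) put
\[
[\gamma]:=\max_{0\leq i\leq n}\ \sup_{s\in\R}\,(1+|s|)\,|\gamma^{(i)}(s)| .
\]
Submultiplicativity of the norm would give a bound that is exponential in \(\sum_j[\gamma_j]\). To obtain a polynomial bound, we group the terms of the expanded product by the pivoting rule of Businger and Golub \cite{businger}. The grouping resembles Crapo's partition of the subsets of a matroid into intervals \cite{crapo}.

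\begin{lem}\label{lem:ridge}
Let \(a_1,\dots,a_N\in\R^n\), and let \(\gamma_1,\dots,\gamma_N\in C^n(\R)\) satisfy \(|1+\gamma_j|\leq1\) and \([\gamma_j]<\infty\). Then
\[
\Big\|\prod_{j=1}^N\big(1+\gamma_j(a_j\cdot\xi)\big)\Big\|_B\leq C_n\Lambda^{3n/2},\qquad\text{where}\quad\Lambda:=1+\sum_{j=1}^N[\gamma_j].
\]
The constant depends only on \(n\).
\end{lem}
\begin{proof}
To each \(J\subseteq\{1,\dots,N\}\) we assign a sequence of pivots \(P(J)=(j_1,\dots,j_r)\), \(0\leq r\leq n\). Suppose that \(j_1,\dots,j_{i-1}\) have been chosen, and let \(W_{i-1}\) be the span of \(a_{j_1},\dots,a_{j_{i-1}}\), with \(W_0=\{0\}\). If \(a_j\in W_{i-1}\) for all \(j\in J\), we stop. Otherwise \(j_i\) is the smallest index in \(J\) that maximizes \(\dist(a_j,W_{i-1})\).

Fix a sequence \(P=(j_1,\dots,j_r)\) that arises in this way, and put \(d_i:=\dist(a_{j_i},W_{i-1})>0\). Let \(R(P)\) consist of those \(j\notin P\) for which \(a_j\in W_r\) and, for each \(i\leq r\),
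\[
\dist(a_j,W_{i-1})<d_i\qquad\text{or}\qquad\big(\dist(a_j,W_{i-1})=d_i\ \text{ and }\ j>j_i\big).
\]
By the pivoting rule, \(P(J)=P\) if and only if \(P\subseteq J\subseteq P\cup R(P)\). With \(g_j(\xi):=\gamma_j(a_j\cdot\xi)\) we therefore have
\begin{equation}\label{eq:pivot}
\prod_{j=1}^N(1+g_j)=\sum_J\prod_{j\in J}g_j=\sum_P\ \prod_{j\in P}g_j\prod_{j\in R(P)}(1+g_j).
\end{equation}
The empty sequence contributes a constant of modulus at most one, so let \(r\geq1\).

For \(j\in R(P)\) write \(a_j=\sum_{i=1}^rc_{j,i}a_{j_i}\). We claim that \(|c_{j,i}|\leq2^n\). Let \(b_1,\dots,b_r\) be the Gram--Schmidt orthonormalization of \(a_{j_1},\dots,a_{j_r}\). Then \(a_{j_i}\cdot b_i=d_i\), and \(a_{j_l}\cdot b_i=0\) for \(l<i\). The maximality of \(d_i\) gives \(|a_j\cdot b_i|\leq d_i\) and \(|a_{j_l}\cdot b_i|\leq d_i\) for \(l>i\). Taking the inner product with \(b_i\), we get \(|c_{j,i}|\leq1+\sum_{l>i}|c_{j,l}|\). Hence \(|c_{j,i}|\leq2^{r-i}\), as claimed.

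The term of \eqref{eq:pivot} that belongs to \(P\) equals \(G(a_{j_1}\cdot\xi,\dots,a_{j_r}\cdot\xi)\), where
\[
G(y):=\Psi(y)\prod_{i=1}^r\gamma_{j_i}(y_i),\qquad\Psi(y):=\prod_{j\in R(P)}\big(1+\gamma_j(c_j\cdot y)\big),\qquad y\in\R^r .
\]
Apply the Leibniz rule to \(\Psi\). A factor that is not differentiated has modulus at most one. A factor that is differentiated between one and \(n\) times has modulus at most \(C_n[\gamma_j]\), by the claim. At most \(|\nu|\) factors are differentiated in each term of \(\partial^\nu\Psi\), so \(|\partial^\nu\Psi|\leq C_n\Lambda^{|\nu|}\) for \(|\nu|\leq n\). As \(\prod_i(1+|y_i|)^{-1}\) is square integrable, it follows that
\[
\norm{\partial^\nu G}_2\leq C_n\Lambda^{|\nu|}\prod_{j\in P}[\gamma_j],\qquad|\nu|\leq n .
\]
By \eqref{eq:CB}, the term has \(B\)-norm at most \(C_n\Lambda^{n/2}\prod_{j\in P}[\gamma_j]\). Every \(P\) has length at most \(n\), so the sum of \(\prod_{j\in P}[\gamma_j]\) over all \(P\) is at most \((n+1)\Lambda^n\).
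\end{proof}

Next we average over \(H\). Suppose that \(H\) fixes no nonzero vector. Choose a basis \(X_1,\dots,X_d\) of its Lie algebra, and put \(M(s):=e^{s_1X_1}\cdots e^{s_dX_d}\in H\) for \(s\in\R^d\). By a \emph{window} we mean a smooth probability density \(w\) supported in the unit ball of \(\R^d\). For \(u=\widehat f\in A\) let
\begin{equation}\label{eq:average}
u_w(\xi):=\int u(M(s)^T\xi)\,w(s)\,ds=\int f(x)\,m_x(\xi)\,dx,
\qquad m_x(\xi):=\int e^{-iM(s)x\cdot\xi}\,w(s)\,ds .
\end{equation}
The maps \(u\mapsto u\circ M^T\) are isometries of \(A\) that depend strongly continuously on \(M\). Thus \(\norm{u_w}_A\leq\norm u_A\), and \(u_w\to u\) in \(A\) as \(\supp w\) shrinks to the origin.

\begin{lem}\label{lem:decay}
Suppose that \(H\) fixes no nonzero vector. Then there are \(\delta\in(0,1/2]\) and a measurable map \(x\mapsto\omega(x)\) from \(\R^n\setminus\{0\}\) to the unit sphere such that, for every window \(w\),
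\[
|m_x(\xi)|\leq C_w\big(1+|x|\,|\omega(x)\cdot\xi|\big)^{-\delta},\qquad x\neq0,\ \xi\in\R^n .
\]
\end{lem}
\begin{proof}
Let \(\mathcal P\) be the real span of the entries of \(M(s)-M(0)\), with any norm. It is a finite-dimensional space of real-analytic functions and contains no nonzero constant. So at every point, each nonzero \(\Phi\in\mathcal P\) has a nonvanishing derivative of positive order. By compactness there are \(m\geq2\) and \(c>0\) such that
\[
\max_{1\leq|\nu|\leq m}|\partial^\nu\Phi(s)|\geq c\qquad\text{for }\norm\Phi=1,\ |s|\leq1 .
\]
The \(C^{m+1}\) norms of these \(\Phi\) are uniformly bounded on compact sets. Hence, on each ball of a fixed small radius centred in the unit ball, one of these derivatives has modulus at least \(c/2\) throughout. A partition of unity and Theorem \ref{thm:vdc} give
\[
\Big|\int e^{-i\Phi(s)}w(s)\,ds\Big|\leq C_w(1+\norm\Phi)^{-1/m}\qquad\text{for all }\Phi\in\mathcal P .
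\]
Apply this to \(\Phi(s)=(M(s)x-x)\cdot\xi\). Since \(\partial_i\Phi(0)=X_ix\cdot\xi\), we have \(\max_i|X_ix\cdot\xi|\leq C\norm\Phi\). The group \(H\) is connected and fixes no nonzero vector, so the \(X_i\) have trivial common kernel. Thus \(\max_i|X_ix|\geq c'|x|\) for some \(c'>0\). Take \(\delta=1/m\) and \(\omega(x)=X_ix/|X_ix|\), where \(i\) is the first index that maximizes \(|X_ix|\).
\end{proof}

We now come to the growth estimate. It holds on a dense set of vectors \(h\), which we obtain by cutting infinitely many thin slabs out of the support of a test function. It is important that the exponent does not depend on \(u\) or \(w\).

\begin{thm}\label{thm:growth}
Suppose that \(H\) fixes no nonzero vector, and let \(1<p<2\). There is \(K=K(H,p)\) with the following property. If \(u\in A\) is real-valued and \(w\) is a window, then every \(\varphi\in C_c^\infty(\R^n)\) is a limit in \(A_p\) of compactly supported functions \(h\) that satisfy
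\[
\norm{e^{itu_w}h}_{A_p}\leq C_h(1+|t|)^K,\qquad t\in\R .
\]
\end{thm}
\begin{proof}
We may assume that \(u=\widehat f\) with \(\norm f_1\leq1\). With \(\sigma=2/q\) and \(\delta\) from Lemma \ref{lem:decay}, put
\[
v:=u_w,\qquad\kappa:=\frac{\sigma\delta}2,\qquad\eps:=\frac\kappa{18n},\qquad\tau:=1+|t| .
\]
Fix \(\rho\in C_c^\infty(\R^n)\) with \(0\leq\rho\leq1\) and \(\rho=1\) on \(\supp\varphi\), and a ball \(Q\supseteq\supp\rho\). The constants \(C\) below depend only on \(H,p,w,\varphi\) and the fixed cutoff functions.

\medskip\noindent\emph{Step 1: Dyadic decomposition.}
Let \(\Omega_0:=\{|x|\leq1\}\) and \(\Omega_\ell:=\{2^{\ell-1}<|x|\leq2^\ell\}\) for \(\ell\geq1\). Define
\[
v_\ell(\xi):=\int_{\Omega_\ell}f(x)m_x(\xi)\,dx,\qquad V_\ell:=v_0+\dots+v_\ell .
\]
These functions are real, because \(f(-x)=\overline{f(x)}\) and \(m_{-x}=\overline{m_x}\). Moreover \(\sum_\ell\norm{v_\ell}_A\leq1\) and \(V_\ell\to v\) in \(A\). Since \(|\partial^\nu V_\ell|\leq C2^{\ell|\nu|}\) for \(|\nu|\leq n\), estimate \eqref{eq:CB} gives
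\begin{equation}\label{eq:low}
\norm{e^{itV_\ell}\rho}_A\leq C(\tau2^\ell)^n .
\end{equation}
We have \(|m_x|\leq1\), and for \(\ell\geq1\) Lemma \ref{lem:decay} shows that
\begin{equation}\label{eq:slab}
|m_x(\xi)|\leq C2^{-\delta\ell/2}\qquad\text{if }x\in\Omega_\ell\text{ and }|\omega(x)\cdot\xi|\geq2^{-\ell/2}.
\end{equation}
The excluded slab meets \(Q\) in a set of measure at most \(C2^{-\ell/2}\). As \(\delta\leq1/2\), we get \(\norm{m_x\varphi}_2\leq C2^{-\delta\ell/2}\) for \(x\in\Omega_\ell\). Integrating in \(x\) and using \eqref{eq:interp}, we obtain
\begin{equation}\label{eq:small}
\norm{v_\ell\varphi}_{A_p}\leq C2^{-\kappa\ell}.
\end{equation}

\noindent\emph{Step 2: Few slabs cover the points where \(v_\ell\) is large.}
We use the sampling argument familiar from \(\eps\)-nets \cite{haussler}. Fix \(\ell\geq1\), and choose a set of at most \(C2^{n\ell/2}\) points that is \(2^{-\ell/2}\)-dense in \(Q\). Call such a point \(\zeta\) \emph{heavy} if
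\[
\int_{\{x\in\Omega_\ell:\ |\omega(x)\cdot\zeta|<2\cdot2^{-\ell/2}\}}|f(x)|\,dx>2^{-\eps\ell}.
\]
If there are heavy points, draw \(N_\ell\) independent points \(x_j\) from \(\Omega_\ell\) with density proportional to \(|f|\). For a given heavy \(\zeta\), the probability that \(|\omega(x_j)\cdot\zeta|\geq2\cdot2^{-\ell/2}\) for all \(j\) is at most \(\exp(-N_\ell2^{-\eps\ell})\). By the union bound, there are unit vectors \(\omega_{\ell,1},\dots,\omega_{\ell,N_\ell}\) with
\[
N_\ell\leq C2^{2\eps\ell}
\]
such that each heavy \(\zeta\) satisfies \(|\omega_{\ell,j}\cdot\zeta|<2\cdot2^{-\ell/2}\) for some \(j\). If there is no heavy point, let \(N_\ell=0\).

Fix \(\beta\in C_c^\infty(\R)\) with \(0\leq\beta\leq1\) and \(\beta=1\) on \([-3,3]\), and set
\[
\beta_{\ell,j}(\xi):=\beta(2^{\ell/2}\omega_{\ell,j}\cdot\xi),\qquad\pi_\ell:=\prod_{j=1}^{N_\ell}(1-\beta_{\ell,j}).
\]
Let \(\xi\in Q\) with \(\pi_\ell(\xi)\neq0\), and let \(\zeta\) be one of the chosen points with \(|\xi-\zeta|\leq2^{-\ell/2}\). Then \(\zeta\) is not heavy. So the integral of \(|f|\) over those \(x\in\Omega_\ell\) for which \(|\omega(x)\cdot\xi|<2^{-\ell/2}\) is at most \(2^{-\eps\ell}\). For the other \(x\) we use \eqref{eq:slab} and \(\eps\leq\delta/2\). This proves
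\begin{equation}\label{eq:sup}
|v_\ell(\xi)|\leq C2^{-\eps\ell}\qquad\text{whenever }\xi\in Q\text{ and }\pi_\ell(\xi)\neq0 .
\end{equation}

\noindent\emph{Step 3: Construction of \(h\).}
There are at most \(C2^{2\eps\ell}\) factors \(1-\beta_{i,j}\) with \(i\leq\ell\). By Lemma \ref{lem:ridge}, with every \(\gamma_j\) equal to \(-\beta\),
\begin{equation}\label{eq:cutoff}
\text{the product of any subfamily of these factors has \(B\)-norm at most }C2^{3n\eps\ell}.
\end{equation}
We have \(\norm{\beta_{\ell,j}\varphi}_A\leq C\) and \(\norm{\beta_{\ell,j}\varphi}_2\leq C2^{-\ell/4}\), so \(\norm{\beta_{\ell,j}\varphi}_{A_p}\leq C2^{-\kappa\ell}\) by \eqref{eq:interp}. The identity \(1-\pi_\ell=\sum_j\beta_{\ell,j}\prod_{i<j}(1-\beta_{\ell,i})\) now gives
\begin{equation}\label{eq:removed}
\norm{(1-\pi_\ell)\varphi}_{A_p}\leq C2^{(3n+2)\eps\ell-\kappa\ell}.
\end{equation}
Fix \(\ell_0\geq1\) and put \(\Pi_\ell:=\pi_{\ell_0}\cdots\pi_\ell\), with \(\Pi_{\ell_0-1}:=1\). By \eqref{eq:cutoff} and \eqref{eq:removed},
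\[
\norm{(\Pi_\ell-\Pi_{\ell-1})\varphi}_{A_p}\leq C2^{(6n+2)\eps\ell-\kappa\ell}\leq C2^{-\kappa\ell/2},\qquad\ell\geq\ell_0 .
\]
Thus \(h:=\lim_\ell\Pi_\ell\varphi\) exists in \(A_p\), is supported in \(\supp\varphi\), and satisfies \(\norm{h-\varphi}_{A_p}\leq C2^{-\kappa\ell_0/2}\). Since \(\ell_0\) is arbitrary, it remains to prove the growth bound for this \(h\).

\medskip\noindent\emph{Step 4: A multiplier bound away from the slabs.}
Let
\[
L:=\Big\lceil\max\Big\{\frac{\ell_0}\eps,\ \frac{\log_2\tau}{\sigma\eps^2}\Big\}\Big\rceil .
\]
We claim that
\begin{equation}\label{eq:mult}
\norm{e^{it(V_{\ell-1}+sv_\ell)}\,\Pi_\ell\,\rho^2}_{M_p}\leq C\tau^n2^{4n\eps\ell}\qquad\text{for }\ell\geq L,\ 0\leq s\leq1 .
\end{equation}
Put \(\ell':=\lfloor\eps\ell\rfloor\), so that \(\ell_0\leq\ell'<\ell\), and let \(D:=V_{\ell-1}+sv_\ell-V_{\ell'}\). Then \(\norm D_A\leq1\). By \eqref{eq:sup}, we have \(|D|\leq C_12^{-\eps^2\ell}\) wherever \(\Pi_\ell\rho\neq0\). Hence \eqref{eq:interp} and \eqref{eq:cutoff} give, for every integer \(j\geq0\),
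\[
\norm{D^j\,\Pi_\ell\,\rho}_{M_p}\leq C2^{3n\eps\ell}\big(C_12^{-\eps^2\ell}\big)^{\sigma j}.
\]
Our choice of \(L\) ensures that \(|t|2^{-\sigma\eps^2\ell}\leq1\). Summing the exponential series, we obtain
\[
\norm{e^{itD}\,\Pi_\ell\,\rho}_{M_p}\leq C2^{3n\eps\ell}\exp\big(C_1^\sigma|t|2^{-\sigma\eps^2\ell}\big)\leq C2^{3n\eps\ell}.
\]
The remaining factor \(e^{itV_{\ell'}}\rho\) has norm at most \(C\tau^n2^{n\eps\ell}\) by \eqref{eq:low}. This proves \eqref{eq:mult}.

\medskip\noindent\emph{Step 5: Summation.}
Let \(E_\ell:=e^{itV_\ell}\Pi_\ell\varphi\). Since \(e^{itV_\ell}\to e^{itv}\) in \(B\), we have \(E_\ell\to e^{itv}h\) in \(A_p\). For \(\ell>L\),
\[
E_\ell-E_{\ell-1}=it\int_0^1\big(e^{it(V_{\ell-1}+sv_\ell)}\Pi_\ell\rho^2\big)\,v_\ell\varphi\,ds-\big(e^{itV_{\ell-1}}\Pi_{\ell-1}\rho^2\big)\,(1-\pi_\ell)\varphi .
\]
We estimate the first term by \eqref{eq:mult} and \eqref{eq:small}. For the second we use \eqref{eq:removed} and \eqref{eq:mult} at level \(\ell-1\) with \(s=1\). The result is
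\[
\norm{E_\ell-E_{\ell-1}}_{A_p}\leq C\tau^{n+1}2^{(7n+2)\eps\ell-\kappa\ell}\leq C\tau^{n+1}2^{-\kappa\ell/2}.
\]
Finally, \eqref{eq:mult} gives
\[
\norm{E_L}_{A_p}\leq C\tau^n2^{4n\eps L}\leq C2^{4n\ell_0}\tau^{n+4n/(\sigma\eps)} .
\]
So the theorem holds with \(K:=n+1+4n/(\sigma\eps)\).
\end{proof}

The growth estimate has the following algebraic consequence.

\begin{thm}\label{thm:nil}
Suppose that \(H\) fixes no nonzero vector, and let \(1<p<\infty\). There is an integer \(k=k(H,p)\) with the following property. Let \(Z\subseteq\R^n\) be closed with \(M^TZ=Z\) for all \(M\in H\), and let \(S\in A_q\) be supported in \(Z\). Then
\[
u_1\cdots u_k\,S=0\qquad\text{for all }u_1,\dots,u_k\in I(Z).
\]
\end{thm}
\begin{proof}
If \(p\geq2\), then \(S\) is a function by the Hausdorff--Young inequality, and \(k=1\) works. Let \(p<2\), and take an integer \(k>K(H,p)\). Let \(u\in I(Z)\) be real-valued. For every window, \(u_w\) is real-valued and vanishes on \(Z\), because \(Z\) is invariant. Lemma \ref{lem:calculus} gives \(\langle u_w^kS,h\rangle=0\) for the functions \(h\) from Theorem \ref{thm:growth}. These approximate every test function, so \(u_w^kS=0\). Letting \(u_w\to u\) in \(A\), we get \(u^kS=0\).

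The map \((u_1,\dots,u_k)\mapsto u_1\cdots u_kS\) is symmetric and multilinear. By polarization it vanishes on all real-valued \(u_1,\dots,u_k\in I(Z)\). Since \(I(Z)\) contains the real and imaginary parts of its elements, it vanishes on all of \(I(Z)\).
\end{proof}

We can now complete the proofs of the two theorems.

\begin{proof}{\em (of Theorem \ref{thm:main})}:
(i) Put \(Z:=Z(H,\F)\) and \(\mathcal G:=\{\widehat f\circ M^T:f\in\F,\ M\in H\}\). The set \(Z\) is closed and invariant under all \(M^T\), and \(\mathcal G\subseteq I(Z)\). By the Hahn--Banach theorem, \(U_p(H,\F)\neq L_p(\R^n)\) if and only if some nonzero \(g\in L_q\) satisfies \((f\circ M)*g=0\) for all \(f\in\F\) and \(M\in H\). On the Fourier side this says:
\begin{equation}\label{eq:dual}
\text{there is a nonzero \(S\in A_q\) with \(uS=0\) for all \(u\in\mathcal G\).}
\end{equation}

Suppose that \eqref{eq:dual} holds and \(\xi\notin Z\). Choose \(u\in\mathcal G\) with \(u(\xi)\neq0\). By Wiener's lemma, every test function supported close to \(\xi\) has the form \(ub\) with a compactly supported \(b\in A\). Such a \(b\) lies in \(A_p\), and \(\langle S,ub\rangle=\langle uS,b\rangle=0\). Hence \(\supp S\subseteq Z\), and \(Z\) is not a set of \(q\)-uniqueness.

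Conversely, let \(S_0\in A_q\) be nonzero and supported in \(Z\). Consider the nonzero distributions of the form \(u_1\cdots u_jS_0\) with \(j\geq0\) and \(u_1,\dots,u_j\in\mathcal G\). By Theorem \ref{thm:nil} they all have \(j<k\). One of them with maximal \(j\) satisfies \eqref{eq:dual}.

(ii) We first note that the functions in Theorem \ref{thm:LO} can be taken real. A function \(F\in L_1\cap L_p\) is cyclic exactly when convolution with \(F\) is injective on \(L_q\). So the real function \(F*\overline F\) is cyclic if and only if \(F\) is. The zeros of its Fourier transform are the zeros of \(\widehat F\) and their negatives. Hence we may replace \(F_i\) by \(F_i*\overline{F_i}\).

After a linear change of variables, \(H\) fixes the first coordinate vector \(e_1\). Write \(x=(x_1,x')\) and put \(f_i(x):=F_i(x_1)e^{-|x'|^2}\). Then \(\widehat{f_1}\) and \(\widehat{f_2}\) have the same zeros. The translates of the Gaussian span a dense subspace of \(L_p(\R^{n-1})\), so those of \(f_1\) span a dense subspace of \(L_p(\R^n)\).

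For \(f_2\), consider the bounded operator
\[
Th(x):=\int_\R F_2(s)\,h(x-se_1)\,ds
\]
on \(L_p(\R^n)\). It commutes with every substitution \(x\mapsto Mx-\theta\), \(M\in H\), because \(Me_1=e_1\). The closure of its range is therefore invariant. It contains \(f_2\), as one sees by using an approximate identity in \(x_1\), and so it contains \(U_p(H,\{f_2\})\). Choose a nonzero \(g\in L_q(\R)\) that annihilates all translates of \(F_2\). By Fubini's theorem, \(g(x_1)e^{-|x'|^2}\) annihilates the range of \(T\). Thus \(U_p(H,\{f_2\})\neq L_p(\R^n)\).
\end{proof}

For scalar dilations no slabs have to be removed, and this is why we can reach \(p=1\).

\begin{proof}{\em (of Theorem \ref{thm:cones})}:
Let \(H\) be the group of positive scalar matrices, with \(M(s)x=e^sx\). Let \(u=\widehat f\in I(\Gamma)\) be real-valued with \(\norm f_1\leq1\), and let \(w\) be a window. Then \eqref{eq:average} becomes
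\[
u_w(\xi)=\int f(x)\,\psi(x\cdot\xi)\,dx,\qquad\psi(y):=\int_0^\infty e^{-i\alpha y}\,w(\log\alpha)\,\frac{d\alpha}\alpha,
\]
and \(\psi\) is a Schwartz function. We claim that
\begin{equation}\label{eq:conegrowth}
\norm{e^{itu_w}}_B\leq C_w(1+|t|)^{3n/2},\qquad t\in\R .
\end{equation}

Fix \(t\). Approximating \(f\,dx\) by finitely supported measures, we write \(u_w\) as the pointwise limit of a sequence of sums \(\sum_j\re\big(\lambda_j\psi(x_j\cdot\xi)\big)\) with \(\sum_j|\lambda_j|\leq1\). By splitting terms we may assume that \(|t\lambda_j|\leq1\). The functions \(\gamma_j:=\exp\big(it\re(\lambda_j\psi)\big)-1\) satisfy \(|1+\gamma_j|=1\) and \([\gamma_j]\leq C_w|t\lambda_j|\). By Lemma \ref{lem:ridge}, the products \(\prod_j(1+\gamma_j(x_j\cdot\xi))\) are Fourier transforms of measures of norm at most \(C_w(1+|t|)^{3n/2}\). They converge to \(e^{itu_w}\) pointwise and boundedly, hence as distributions. A weak\(^*\) cluster point of the measures has Fourier transform \(e^{itu_w}\), and \eqref{eq:conegrowth} follows.

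Now let \(S\in A_\infty\) annihilate \(J(\Gamma)\), so that \(\supp S\subseteq\Gamma\). By \eqref{eq:conegrowth}, Lemma \ref{lem:calculus} applies with \(p=1\), \(K=3n/2\) and any test function \(h\). Hence \(u_w^kS=0\). Passing to the limit and polarizing as in Theorem \ref{thm:nil}, we get \(\langle S,u_1\cdots u_kh\rangle=0\) for all \(u_1,\dots,u_k\in I(\Gamma)\) and all test functions \(h\). The algebra \(A\) has an approximate identity of test functions, so \(\langle S,u_1\cdots u_k\rangle=0\). The Hahn--Banach theorem gives \(u_1\cdots u_k\in J(\Gamma)\).
\end{proof}

\begin{rem}\label{rem:light}
At least \(\lfloor n/2\rfloor\) factors are needed in Theorem \ref{thm:cones}. This follows from Schwartz's example of the sphere; cf.\ \cite{varopoulos}. Let \(n\geq4\), \(j:=\lfloor n/2\rfloor-1\) and \(\Gamma:=\{(\xi',\xi_n):|\xi'|=\xi_n\}\). The distribution
\[
\langle S,\varphi\rangle:=\frac{d^j}{dr^j}\Big|_{r=1}\int_{\mathbb S^{n-2}}\varphi(r\omega,1)\,d\omega
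\]
is supported in \(\Gamma\). Its inverse Fourier transform is \(O\big((1+|x'|)^{j-(n-2)/2}\big)\), so \(S\in A_\infty\). The function \(u(\xi):=(|\xi'|^2-\xi_n^2)e^{-|\xi|^2}\) belongs to \(I(\Gamma)\), and \(\langle S,u^j\rangle\neq0\). Thus \(u^j\notin J(\Gamma)\).
\end{rem}

\section{Application to neural networks}

It remains to specialize Theorem \ref{thm:main} to scalar weights.

\begin{proof}{\em (of Theorem \ref{thm:NN})}:
The group \(H\) of positive scalar matrices is connected and fixes no nonzero vector. Let \(\F\) consist of \(f(x)\) and \(f(-x)\). Then \(Z(H,\F)=\Gamma(f)\), and \(U_p(H,\F)\) is the closure of the networks \eqref{eq:net} with complex coefficients \(\lambda_i\). Since \(f\) is real, these are dense in the complex space \(L_p(\R^n)\) if and only if the networks with real coefficients are dense in the real space. The assertion follows from Theorem \ref{thm:main}(i).
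\end{proof}

\begin{rem}
Theorem \ref{thm:NN} gives a comparison principle for activation functions. Let \(f_1,f_2\in L_1\cap L_p\) be real, \(1<p<\infty\), and suppose that \(\Gamma(f_2)\subseteq\Gamma(f_1)\). If the networks \eqref{eq:net} of \(f_1\) are dense, then so are those of \(f_2\), however fast \(\widehat{f_2}\) tends to zero near \(\Gamma(f_2)\). By Theorem \ref{thm:main}(ii), the corresponding principle fails for \(1<p<2\) as soon as one input coordinate is left out of the dilations.
\end{rem}

\begin{rem}
For \(6n/(3n+2)<p<\infty\), the cone \(\Gamma(f)\) in Theorem \ref{thm:NN} determines the closure of the networks even when they are not dense. Indeed, for such \(p<2\), estimates \eqref{eq:interp} and \eqref{eq:conegrowth} allow us to use Lemma \ref{lem:calculus} with \(K=\frac{3n}2\big(\frac2p-1\big)<1\). So for scalar dilations, Theorem \ref{thm:nil} holds with \(k=1\) in this range, as it does for \(p\geq2\). The annihilator of the networks then consists of all \(S\in A_q\) supported in \(\Gamma(f)\). Their closed complex span is therefore the closure in \(L_p(\R^n)\) of
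\[
\{g:\ \widehat g\in C_c^\infty(\R^n\setminus\Gamma(f))\}.
\]
\end{rem}

\medskip

{\small
\begin{thebibliography}{99}

\bibitem{aleksandrov} A.~B. Aleksandrov. On translation- and dilation-invariant subspaces of the space \(L^p(\R^n)\), \(0<p<1\). \emph{J. Math. Sci. (N.Y.)}, 148:785--794, 2008.

\bibitem{beurling} A. Beurling. On a closure problem. \emph{Ark. Mat.}, 1:301--303, 1951.

\bibitem{bui} H.-Q. Bui and R.~S. Laugesen. Affine systems that span Lebesgue spaces. \emph{J. Fourier Anal. Appl.}, 11:533--556, 2005.

\bibitem{businger} P. Businger and G.~H. Golub. Linear least squares solutions by Householder transformations. \emph{Numer. Math.}, 7:269--276, 1965.

\bibitem{crapo} H.~H. Crapo. The Tutte polynomial. \emph{Aequationes Math.}, 3:211--229, 1969.

\bibitem{cybenko} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

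\bibitem{dixmier} J. Dixmier. Op\'erateurs de rang fini dans les repr\'esentations unitaires. \emph{Publ. Math. IH\'ES}, 6:13--25, 1960.

\bibitem{haussler} D. Haussler and E. Welzl. \(\varepsilon\)-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{herz} C.~S. Herz. A note on the span of translations in \(L^p\). \emph{Proc. Amer. Math. Soc.}, 8:724--727, 1957.

\bibitem{kirsch} W. Kirsch and D. M\"uller. On the synthesis problem for orbits of Lie groups in \(\R^n\). \emph{Ark. Mat.}, 18:145--155, 1980.

\bibitem{LO} N. Lev and A. Olevskii. Wiener's `closure of translates' problem and Piatetski-Shapiro's uniqueness phenomenon. \emph{Ann. of Math. (2)}, 174:519--541, 2011.

\bibitem{malliavin} P. Malliavin. Impossibilit\'e de la synth\`ese spectrale sur les groupes ab\'eliens non compacts. \emph{Publ. Math. IH\'ES}, 2:61--68, 1959.

\bibitem{newman} D.~J. Newman. The closure of translates in \(l^p\). \emph{Amer. J. Math.}, 86:651--667, 1964.

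\bibitem{park} J. Park and I.~W. Sandberg. Approximation and radial-basis-function networks. \emph{Neural Computation}, 5:305--316, 1993.

\bibitem{pollard} H. Pollard. The closure of translations in \(L^p\). \emph{Proc. Amer. Math. Soc.}, 2:100--104, 1951.

\bibitem{PS} S. Probst and C. Schneider. Improved universal approximation with neural networks studied via affine-invariant subspaces of \(L_2(\R^n)\). Preprint, arXiv:2504.02445, 2025.

\bibitem{rawat} R. Rawat and A. Sitaram. The injectivity of the Pompeiu transform and \(L^p\)-analogues of the Wiener--Tauberian theorem. \emph{Israel J. Math.}, 91:307--316, 1995.

\bibitem{stein} E.~M. Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem{varopoulos} N.~Th. Varopoulos. Spectral synthesis on spheres. \emph{Proc. Cambridge Philos. Soc.}, 62:379--387, 1966.

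\bibitem{warner} C.~R. Warner. Weak spectral synthesis. \emph{Proc. Amer. Math. Soc.}, 99:244--248, 1987.

\bibitem{wiener} N. Wiener. Tauberian theorems. \emph{Ann. of Math. (2)}, 33:1--100, 1932.

\end{thebibliography}
}

\end{document}
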